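\documentclass{article}

\usepackage[margin=3.5cm]{geometry}
\usepackage[british]{babel}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\fwd}{\mathrm{fwd}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\lev}{\mathcal{C}}
\newcommand{\card}[1]{\lvert #1 \rvert}
\newcommand{\deft}[1]{\textbf{#1}}

\begin{document}

\title{A sharp threshold for order preservation\\ in similarity based hierarchical clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bakkelund's objective function for order preserving hierarchical clustering is a convex
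combination of Dasgupta's objective, with weight $\alpha$, and a term that rewards agreement
with a partial order. Its optimal trees are known to preserve the order for $\alpha=0$, and
Bakkelund asked for a guarantee for positive $\alpha$. We prove such a guarantee on $n$ elements
for $\alpha<8/(3n)$, and construct partial orders of width three showing that the constant $8/3$
is best possible. For larger $\alpha$, from a constant multiple of $1/n$ up to $1/2$, we show that
an optimal tree over an order of width $w$ reverses $\Theta(\min\{\alpha,w\alpha^2\}\,n^2)$ pairs
in the worst case. Tuning $\alpha$ to the data does not remove the obstacle. There are instances
with a nearly optimal order preserving clustering on which, for every $\alpha$, each optimal tree
either violates the order or has Dasgupta cost $(1/2-o(1))n$ times the minimum, asymptotically the
largest ratio that any tree can have. For the recursive directed sparsest cut algorithm, we show
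that the threshold for order preservation is exactly $2/n$ when $n$ is even.
\end{abstract}

\section{Introduction}

Data to be clustered often comes with a partial order as well as a similarity, and one may then
want clusters that can themselves be ordered. \citet{Bak21} developed a theory of hierarchical
clusterings of this kind, and proposed to find them by maximising
\[
  \val_\alpha \ = \ \alpha\,\val_{s_d} + (1-\alpha)\,\val_g
\]
over oriented binary trees. Here $\val_{s_d}$ is the objective of \citet{Das16} in its maximisation
form, and $\val_g$ rewards a tree for placing comparable elements in the right order.

For $\alpha=1$ the optimal trees are optimal clusterings in Dasgupta's sense, and for $\alpha=0$
Bakkelund proved that they are order preserving. The purpose of the objective is to obtain both
properties for some $\alpha$ in between. In his experiments, the reported clusterings are free of
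cycles for $\alpha$ up to about $1/2$, and he poses the problem of proving an order preservation
guarantee for non-zero $\alpha$ \citep[\S7.4.1 and \S8]{Bak21}. In this article, we determine how
far such a guarantee can go.

\medskip
\noindent Our results are the following.
\begin{itemize}
\item Let $\alpha^*(n)$ be the infimum of the $\alpha$ for which some instance with at most $n$
  elements has an optimal tree that is not order preserving. Then, for $n\ge 26$,
  \[
    \frac{8}{3n} \ \le \ \alpha^*(n) \ \le \ \frac{8}{3(n-11)}
    \qquad\text{(Corollary~\ref{cor:threshold}).}
  \]
\item For $320/n\le\alpha\le1/2$, the largest number of pairs that an optimal tree can reverse in an
  order of width at most $w$ is $\Theta(\min\{\alpha,w\alpha^2\}\,n^2)$, with absolute implied
  constants (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item There are instances on which order preservation can be had at a factor $1+o(1)$ in Dasgupta
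  cost, but on which no value of $\alpha$ gives it at a factor below $(1/2-o(1))n$
  (Theorem~\ref{thm:no-alpha}).
\item Bakkelund's divisive algorithm, run with exact cuts, preserves the order for $\alpha<2/n$.
  For even $n$ it can fail for every larger $\alpha$ than $2/n$ (Theorem~\ref{thm:algorithm}).
\end{itemize}

\subsection{Motivating example}

The standard picture of a clustering that does not preserve the order has four machine parts, with
$a$ a part of $b$ and $c$ a part of $d$, clustered as $\{b,c\}$ and $\{a,d\}$
\citep[Figure~1]{Bak21}. Each cluster is then a part of the other. We enlarge the two clusters.

\begin{example}\label{ex:crossed}
For $h\ge2$, the \deft{crossed cliques} $Z_h$ consist of two disjoint $h$-element sets $K_1\ni b,c$
and $K_2\ni a,d$. The only strict relations are $a<b$ and $c<d$. Two elements have similarity $1$ if
they lie in the same $K_i$, and $0$ otherwise.
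\end{example}

Both $(K_1,K_2)$ and $(K_2,K_1)$ reverse a relation, so an order preserving split of $Z_h$ must
divide a clique. It then separates at least $h-1$ similar pairs for the sake of two relations. This
suggests that the order loses once $\alpha$ exceeds a multiple of $1/n$. The example turns out to be
extremal for the divisive algorithm. To find the threshold for optimal trees we need a more rigid
construction.

\subsection{Related work}

The closest earlier result is the case $\alpha=0$ \citep[\S4.1]{Bak21}. It is proved by exchanging
the two elements of a reversed pair, and we use the same operation. As $\val_g$ is integer valued,
that result extends to $\alpha$ of order $n^{-3}$. We know of no better guarantee, and of no earlier
bound in the other direction. \citet[\S4.2]{Bak21} also bounds the fraction of reversed pairs when
$\alpha=0$ and the order is observed with noise. In our setting the order is exact, and the reversals
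are caused by the similarity. The agglomerative method of \citet{Bak22} treats the order as a hard
constraint, so the question does not arise there.

Dasgupta's objective has been studied by, among others, \citet{RP17}, \citet{CC17}, \citet{MW17}
and \citet{CKMM19}. From the first two we borrow the decomposition of a tree into levels by cluster
size, and from the third the device of counting the elements outside a cluster. \citet{CNC18} add to
the objective a weighted penalty for violated triplet constraints, and approximate the resulting sum.

Asking when a penalty is heavy enough to enforce a constraint is the question of \emph{exact
penalties} \citep{Zan67}, and it is well known that weighted sums can miss good compromises between
two objectives \citep{DD97}. Our contribution is to find the size of these effects for $\val_\alpha$.
In Section~\ref{sec:approx} we write the net flow across a cut as a sum of degrees, as is done in
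layout problems for tournaments; see \citet{BPP17}.

\subsection{Layout of the article}

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:small} proves the guarantee for
small $\alpha$, and Section~\ref{sec:sharp} shows that it is sharp. Section~\ref{sec:above} counts
reversed pairs above the threshold. Section~\ref{sec:quality} constructs instances for which no
$\alpha$ is suitable, and Section~\ref{sec:approx} treats the divisive algorithm.
Section~\ref{sec:summary} sums up and lists some open questions.

\subsection{Background}\label{sec:background}

An \deft{instance} is a finite partially ordered set $(X,\le)$ with a symmetric similarity
$s:X\times X\to[0,1]$. Unless stated otherwise, $n=\card X$. The \deft{width} of the instance is the
largest size of an antichain. We put $g(x,y)=1$ if $x<y$, $g(x,y)=-1$ if $y<x$, and $g(x,y)=0$
otherwise.

A \deft{tree} over $X$ is a binary tree whose nodes are subsets of $X$. The root is $X$, the leaves
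are the singletons, and each other node has a \deft{split} $(A,B)$ into a left and a right child,
as does the root. We write $x\lor y$ for the smallest node containing $x$ and $y$, and $x<_Ty$ if $x$
is to the left of $y$ in $T$. The leaves occupy the \deft{positions} $1,\dots,n$ from left to right,
and every node occupies an interval of positions. For $t\ge1$, the maximal nodes of size at most $t$
form a flat clustering $\lev_t$ of $X$. For $Y\subset X$, the \deft{restriction} $T_Y$ is the tree
over $Y$ whose nodes are the non-empty intersections of $Y$ with nodes of $T$.

A pair $x<y$ is \deft{reversed} if $y<_Tx$. A tree is \deft{order preserving} if it has no reversed
pair, and a split $(A,B)$ is order preserving if no element of $B$ is smaller than an element of $A$.

\subsubsection{The objective function}

Dasgupta's cost and Bakkelund's value functions are
\begin{gather*}
  \cost_s(T)=\sum_{x<_Ty}\card{x\lor y}\,s(x,y), \qquad
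  \val_g(T)=\sum_{x<_Ty}\card{x\lor y}\,g(x,y),\\
  \val_\alpha(T)=\sum_{x<_Ty}\card{x\lor y}\,\big[\alpha(1-s(x,y))+(1-\alpha)g(x,y)\big].
\end{gather*}
The only outside result we need is that every tree over $n$ elements satisfies
\begin{equation}\label{eq:clique}
  \sum_{x<_Ty}\card{x\lor y}=\frac{n^3-n}{3}
\end{equation}
\citep[Theorem~3]{Das16}. Unless stated otherwise we assume $0\le\alpha<1$, and put
\[
  \lambda=\frac{\alpha}{1-\alpha},\qquad F(T)=\val_g(T)-\lambda\,\cost_s(T).
\]
By~\eqref{eq:clique}, $\val_\alpha$ equals $(1-\alpha)F$ plus a constant. A tree is \deft{optimal} if
it maximises $\val_\alpha$, or equivalently $F$. The subtree of an optimal tree at a node $S$ is
optimal for the instance induced on $S$, since changing that subtree affects only pairs inside $S$.

Let $\fwd(T)$, $\rev(T)$ and $\inc(T)$ be the sums of $\card{x\lor y}$ over the comparable pairs that
are not reversed, over the reversed pairs, and over the incomparable pairs, respectively. Then
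\begin{equation}\label{eq:valg}
  \val_g=\fwd-\rev=\frac{n^3-n}{3}-\inc-2\,\rev .
\end{equation}

\begin{remark}\label{rem:cycle}
A reversal in an optimal tree is never just a matter of orientation. If a split $(A,B)$ of a node $S$
reverses a pair, then it also separates a comparable pair in the right direction, or else $(B,A)$
would be better. Hence the order induces a cycle between the clusters $A$ and $B$ of
$\lev_{\card S-1}$.
\end{remark}

\subsubsection{Two counting facts}

Let $W$ be a set of $j$ elements and let $z\notin W$. The nodes containing $z$ are nested, so the
$i$-th smallest of the numbers $\card{x\lor z}$, $x\in W$, is at least $i+1$. Hence, for every $m$,
\begin{equation}\label{eq:psi}
  \sum_{x\in W}\big(m-\card{x\lor z}\big)\ \le\ \psi_m(j):=\frac{j(2m-3-j)}{2}.
\end{equation}
Next, let $K_1,K_2\subset X$ be disjoint $h$-element sets, and put $c_h=2(h^3-h)/3$.
Applying~\eqref{eq:clique} to the restrictions $T_{K_i}$ gives
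\begin{equation}\label{eq:xi}
  \sum_{i=1}^2\sum_{\{x,y\}\subset K_i}\card{x\lor y}=c_h+\xi(T),
  \quad\text{where}\quad
  \xi(T)=\sum_{i=1}^2\sum_{\{x,y\}\subset K_i}\card{(x\lor y)\setminus K_i}.
\end{equation}
We call $\xi(T)$ the \deft{excess} of $T$. It is zero if $K_1$ and $K_2$ are nodes.

\section{Order preservation for small $\alpha$}\label{sec:small}

In this section, we compare what the exchange of a reversed pair gains in $\val_g$ with what it can
lose in $\cost_s$. An exchange keeps the shape of the tree. We may therefore write $u(p,q)$ for the
size of the smallest node covering the positions $p$ and $q$, both before and after it.

\begin{lemma}\label{lem:exchange}
Let $a<b$ be reversed in $T$, with $b$ at position $p$ and $a$ at position $q>p$, and let $T'$ be
obtained by exchanging $a$ and $b$. Let $J$ be the set of positions strictly between $p$ and $q$
whose element is greater than $a$ but not greater than $b$. Then
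\[
  \fwd(T')-\fwd(T)\ge u(p,q),\qquad
  \rev(T)-\rev(T')\ge u(p,q)+\sum_{r\in J}u(r,q).
\]
\end{lemma}
\begin{proof}
The pair $\{a,b\}$ contributes $u(p,q)$ to both differences, and pairs disjoint from it contribute
nothing. Let $x\ne a,b$ be at position $r$. With brackets denoting indicators, put
\[
  \delta^+=[x>a]-[x>b],\qquad \delta^-=[x<b]-[x<a].
\]
Both are non-negative by transitivity. The pairs $\{x,a\}$ and $\{x,b\}$ together contribute as
follows.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
  & \text{increase in }\fwd & \text{decrease in }\rev\\ \hline
  r<p   & (u(r,q)-u(r,p))\,\delta^- & (u(r,q)-u(r,p))\,\delta^+\\
  p<r<q & u(p,r)\,\delta^+ + u(r,q)\,\delta^- & u(p,r)\,\delta^- + u(r,q)\,\delta^+\\
  q<r   & (u(p,r)-u(q,r))\,\delta^+ & (u(p,r)-u(q,r))\,\delta^-
\end{array}
\]
Since nodes are intervals, all entries are non-negative. For $r\in J$ we have $\delta^+=1$.
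\end{proof}

In particular, repeated exchanges of reversed pairs lead to an order preserving tree in $O(n^3)$
steps. To bound the loss in terms of the data, we define
\[
  \kappa=\max_{a<b}\sum_{x\ne a,b}\lvert s(a,x)-s(b,x)\rvert\ \le\ n-2,
\]
with $\kappa=0$ if there are no comparable pairs.

\begin{lemma}\label{lem:loss}
In the situation of Lemma~\ref{lem:exchange}, let $m=\card{a\lor b}$. Then
\[
  \cost_s(T')-\cost_s(T)\ \le\ \min\Big\{\frac{(m-2)(3m-4)}{4},\ \kappa m\Big\}.
\]
\end{lemma}
\begin{proof}
Let $a\lor b$ split into $(A,B)$ in $T$, so that $b\in A$ and $a\in B$. The difference equals
\[
  \sum_{x\in A\setminus\{b\}}(m-\card{x\lor b})\big(s(x,b)-s(x,a)\big)
  +\sum_{x\in B\setminus\{a\}}(m-\card{x\lor a})\big(s(x,a)-s(x,b)\big).
\]
The first factor of every term lies in $[0,m]$, which gives the bound $\kappa m$.
By~\eqref{eq:psi} and the concavity of $\psi_m$, the difference is also at most
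\[
  \psi_m(\card A-1)+\psi_m(\card B-1)\le2\,\psi_m\Big(\frac{m-2}{2}\Big)=\frac{(m-2)(3m-4)}{4}.
  \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:guarantee}
Consider an instance with at most $n$ elements, where $n\ge4$. If $\alpha<8/(3n)$, or if
$\alpha<2/(\kappa+2)$, then every exchange of a reversed pair strictly increases $\val_\alpha$.
In particular, all optimal trees are order preserving.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:exchange}, the exchange increases $\val_g$ by at least $2m$, where
$m=\card{a\lor b}$. The two hypotheses read $\lambda<8/(3n-8)$ and $\lambda\kappa<2$. For
$2\le m\le n$ we have $(m-2)(3m-4)\le m(3n-8)$. So in either case, Lemma~\ref{lem:loss} shows that
$\lambda\,\cost_s$ increases by less than $2m$.
\end{proof}

\section{Sharpness of the constant $8/3$}\label{sec:sharp}

The proof of Theorem~\ref{thm:guarantee} tries only one way of repairing a reversal. For its bound to
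be sharp, $a$ and $b$ should lie at the bottom of two long branches of size about $n/2$, and no other
repair may be much cheaper, not even one that rebuilds the whole tree.

We achieve this with a side effect of the objective. An element that is incomparable to $x$ and $y$
is still rewarded for lying in $x\lor y$ when $x<y$, because it enlarges that node. A suitable order
on the other elements therefore holds $a$ and $b$ at the bottom of the branches.

\subsection{Trees over copies of a chain}

Consider a disjoint union of $w$ chains of equal length, with elements of different chains
incomparable. Its $i$-th \deft{row} consists of the $i$-th smallest element of each chain.

\begin{lemma}\label{lem:rows}
Let $X$ be such a union, and let $T_0$ be a tree in which every row is a node. Then every tree $T$
over $X$ satisfies
\[
  \inc(T)\ \ge\ \inc(T_0)-\tfrac12\,n\max\{w-2,0\}.
\]
\end{lemma}
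\begin{proof}
A pair $\{x,y\}$ lies in a common cluster of $\lev_t$ for exactly $n+1-\card{x\lor y}$ values of
$t\in\{1,\dots,n\}$. By~\eqref{eq:clique}, the sum $\sum_{t}\sum_{C\in\lev_t}\card C^2$ is therefore
the same for all trees. If $C$ has $n_j$ elements in the $j$-th chain, put
$v(C)=\sum_jn_j^2-\card C^2/w\ge0$. Then $C$ contains $\frac12\big((1-1/w)\card C^2-v(C)\big)$
incomparable pairs. As $\lev_1$ does not depend on the tree, it follows that
\[
  \inc(T)=\text{constant}+\frac12\sum_{t=2}^n\sum_{C\in\lev_t}v(C).
\]
In $T_0$, the clusters for $t\ge w$ are unions of rows, and have $v(C)=0$. The clusters for
$2\le t<w$ are subsets of rows, and have $v(C)\le\card C$.
\end{proof}

\subsection{The construction}

\begin{definition}
For $k\ge1$, the instance $P_k$ has the $n=4k+2$ elements $L\cup R\cup\{a,b\}$. Each of $L$ and $R$
is a disjoint union of two chains with $k$ elements each, and every element of $L$ is smaller than
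every element of $R$. We have $a<b$, and both $a$ and $b$ are incomparable to all of $Y=L\cup R$.
The similarity is
\[
  s(b,x)=1\quad(x\in L),\qquad s(a,y)=1\quad(y\in R),
\]
and zero on all other pairs.
\end{definition}

Notice that $Y$ is covered by two chains, and that $P_k$ has width three.

\begin{theorem}\label{thm:sharp}
If $k\ge6$ and $\lambda>\dfrac{4k+8}{6k^2-k}$, then no optimal tree over $P_k$ is order preserving.
\end{theorem}
\begin{proof}
Let $L_i$ and $R_i$ be the rows of $L$ and $R$. Writing splits as brackets, and splitting each row
arbitrarily, we define
\[
  T_0=\Big(\ \big(L_1,(L_2,\cdots(L_k,b)\cdots)\big)\,,\
             \big((\cdots(a,R_1)\cdots,R_{k-1}),R_k\big)\ \Big).
\]
Its only reversed pair is $a<b$. We show that $F(T_0)>F(T)$ for every order preserving~$T$.

\medskip\noindent\emph{Rewriting the objective.}
For a tree $T$ that reverses no pair in $Y$, put
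\begin{align*}
  D(T)&=\inc(T_Y)-\inc((T_0)_Y),\\
  \mu(T)&=\sum_{x,y\in Y,\ x<y}\card{\{a,b\}\setminus(x\lor y)},\\
  \sigma(T)&=\sum_{x\in L}(n-\card{x\lor b})+\sum_{y\in R}(n-\card{y\lor a}).
\end{align*}
For $x,y\in Y$ we have
$\card{x\lor y}=\card{(x\lor y)\cap Y}+2-\card{\{a,b\}\setminus(x\lor y)}$.
Applying~\eqref{eq:valg} to $T_Y$, we see that $F(T)$ differs by a constant from
\[
  G(T)=-D(T)-\mu(T)\pm\card{a\lor b}+\lambda\,\sigma(T),
\]
with the plus sign if $a<_Tb$ and the minus sign otherwise.

Each of $L$ and $R$ contains $e=k(k-1)$ comparable pairs. In $T_0$, the node $x\lor y$ of a
comparable pair in $L$ contains $b$ but not $a$, that of a comparable pair in $R$ contains $a$ but
not $b$, and that of a pair in $L\times R$ contains both. So $\mu(T_0)=2e$. Moreover,
$\sigma(T_0)=4\sum_{j=1}^k(n-2j-1)=12k^2$. Hence
\begin{equation}\label{eq:G0}
  G(T_0)=-2e-n+12\lambda k^2 .
\end{equation}

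From now on, $T$ is order preserving. Let $m=\card{a\lor b}$, and let $a\lor b$ split into $(A,B)$,
so that $a\in A$ and $b\in B$.

\medskip\noindent\emph{Bounding $D$.}
Every incomparable pair of $Y$ lies in $L$ or in $R$. Summing over incomparable pairs only, we have
\[
  \inc(T_Y)=\inc(T_L)+\inc(T_R)+\sum_{\{x,y\}\subset L}\card{(x\lor y)\cap R}
                               +\sum_{\{x,y\}\subset R}\card{(x\lor y)\cap L}.
\]
The tree $T_0$ minimises the first two terms, by Lemma~\ref{lem:rows} with $w=2$, and makes the last
two vanish. So $D(T)\ge0$. The incomparable pairs in each of $L$ and $R$ form a complete bipartite
graph $K_{k,k}$, in which every cut has at least $k$ edges. Thus, if the root split of $T$ divides
$L$ or $R$, at least $k$ terms of the last two sums equal $2k$, and $D(T)\ge2k^2$.

\medskip\noindent\emph{Bounding $\mu$.}
Call a comparable pair \emph{inner} if it lies in $A\cap Y$ or in $B\cap Y$. Every inner pair
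contributes at least $1$ to $\mu(T)$. These two sets can be partitioned into a total of at most four
chains, with $m-2$ elements in all, and a chain with $j$ elements has at least $j-1$ pairs. So there
are at least $m-6$ inner pairs, and $\mu(T)\ge m-6$.

\medskip\noindent\emph{Bounding $\sigma$.}
Since $L$ is to the left of $R$, and $A$ is to the left of $B$, one of $A\cap R$ and $B\cap L$ is
empty. If $A\cap R$ is empty, then $\card{y\lor a}\ge\card{y\lor b}$ for all $y\in R$,
and~\eqref{eq:psi} gives
\[
  \sigma(T)\le\sum_{y\in Y}(n-\card{y\lor b})\le\psi_n(4k)=8k^2+2k .
\]
If $B\cap L$ is empty, the same bound follows with $a$ in place of $b$.

\medskip
We now distinguish three cases.

\smallskip\noindent\emph{Case 1: The root split divides $L$ or $R$, or does not divide $Y$.}
If it divides $L$ or $R$, the bounds above give $D(T)+\mu(T)-m\ge2k^2-6$. If it does not divide $Y$,
then all $4k^2$ pairs in $L\times R$ contribute to $\mu(T)$, and again
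$D(T)+\mu(T)-m\ge4k^2-n\ge2k^2-6$. Hence $G(T)\le-2k^2+6+\lambda(8k^2+2k)$, and by~\eqref{eq:G0},
\[
  G(T_0)-G(T)\ \ge\ \lambda(4k^2-2k)-(2k+8).
\]
This is positive, because the inequality $\frac{4k+8}{6k^2-k}\ge\frac{2k+8}{4k^2-2k}$ is equivalent
to $2k^2-11k-4\ge0$, which holds for $k\ge6$.

\smallskip
In the remaining cases, the left child of the root contains $L$ and the right child contains~$R$.

\smallskip\noindent\emph{Case 2: The root separates $a$ from $b$.}
Then $a$ is on the side of $L$ and $b$ on the side of $R$. So $\sigma(T)=0$ and $\mu(T)\ge2e$, and
\[
  G(T_0)-G(T)\ \ge\ 12\lambda k^2-2n\ =\ 2\,(6\lambda k^2-4k-2)\ >\ 0.
\]

\smallskip\noindent\emph{Case 3: The root does not separate $a$ from $b$.}
Assume that both are on the side of $L$; the other situation is symmetric. Each of the $e$ comparable
pairs in $R$ contributes $2$ to $\mu(T)$, and none of them is inner, so $\mu(T)\ge2e+m-6$. The second
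sum in $\sigma(T)$ vanishes, so $\sigma(T)\le\psi_n(2k)=6k^2+k$. Hence
\[
  G(T_0)-G(T)\ \ge\ \lambda(6k^2-k)-(4k+8)\ >\ 0. \qedhere
\]
\end{proof}

Together, Theorems~\ref{thm:guarantee} and~\ref{thm:sharp} locate the threshold up to an error of
$O(n^{-2})$.

\begin{corollary}\label{cor:threshold}
For $n\ge26$, we have $\dfrac{8}{3n}\le\alpha^*(n)\le\dfrac{8}{3(n-11)}$.
\end{corollary}
\begin{proof}
The first inequality is Theorem~\ref{thm:guarantee}. For the second, let
$k=\lfloor(n-2)/4\rfloor\ge6$, so that $P_k$ has at most $n$ elements and $4k\ge n-5$. As
$\alpha=\lambda/(1+\lambda)$, Theorem~\ref{thm:sharp} gives
\[
  \alpha^*(n)\le\frac{4k+8}{6k^2+3k+8}<\frac{8}{3(4k-6)}\le\frac{8}{3(n-11)}. \qedhere
\]
\end{proof}

\section{Reversed pairs above the threshold}\label{sec:above}

No fixed $\alpha>0$ guarantees order preservation on sets of all sizes, but one may hope that the
damage is limited when $\alpha$ is small. In this section, we determine the damage up to a constant
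factor. Recall that $\alpha\le\lambda\le2\alpha$ for $\alpha\le1/2$.

\subsection{Bounding the number of reversed pairs}

Above the threshold, a single exchange may not pay off. We therefore make many exchanges, and bound
their joint effect on the cost. A \deft{rearrangement} of $T$ is a tree obtained by permuting the
elements among the positions. Its \deft{flow} is the maximum, over all $t$, of the number of elements
moved from a position $\le t$ to a position $>t$. For each $t$, equally many elements move the other
way.

\begin{lemma}\label{lem:flow}
If $T$ is optimal and $T'$ is a rearrangement of $T$ with flow at most $f$, then
$\val_g(T')-\val_g(T)\le2\lambda fn^2$.
\end{lemma}
\begin{proof}
For a node $N\ne X$, let $\bar N$ be its sibling. The siblings of the nodes $N \ne X$ that contain
$x$ and $y$ partition $X\setminus(x\lor y)$. Writing $s[N]$ for the total similarity of the pairs
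inside $N$, we get
\[
  \cost_s(T)=n\,s[X]-\sum_{N\ne X}\card{\bar N}\,s[N].
\]
At most $2f$ elements leave the interval occupied by $N$, so the total similarity inside this interval
drops by at most $2f\card N$. Every pair is separated by exactly one split, so
$\sum_{N\ne X}\card N\card{\bar N}=n(n-1)$. Hence $\cost_s(T')-\cost_s(T)\le2fn^2$, and the lemma
follows from $F(T')\le F(T)$.
\end{proof}

The next lemma passes from weighted to unweighted counts.

\begin{lemma}\label{lem:count}
Let $\mathcal P$ be a family of pairs, and let $H(t)$ be the sum of $\card{x\lor y}$ over the pairs
in $\mathcal P$ with $\card{x\lor y}\le t$. If $H(t)\le ct^2$ for $1\le t\le n$, then
$\card{\mathcal P}\le2cn$.
\end{lemma}
\begin{proof}
Each pair contributes exactly $1$ to $\int_1^\infty H(t)\,t^{-2}\,dt$, and
$H(t)\le c\min\{t,n\}^2$.
\end{proof}

\begin{lemma}\label{lem:degree}
In an optimal tree, every element is the smaller member of at most $4\lambda n$ reversed pairs, and
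the greater member of at most $4\lambda n$ reversed pairs.
\end{lemma}
\begin{proof}
Let $a$ be at position $q$, and let $U=\{x: x>a,\ x<_Ta\}$. We visit the positions $p=1,\dots,q-1$ in
turn. Whenever the element at $p$ is greater than the element currently at $q$, we exchange the two.
If exchanges take place at $p_1<\dots<p_j$, the net effect is to move elements along the cycle
$q\to p_1\to\dots\to p_j\to q$. Only $a$ ends up further to the left, so the flow is at most~$1$.

Let $x\in U$ be at position $r$ in $T$. If there is an exchange at $r$, it has the leading term
$u(r,q)$ in the second inequality of Lemma~\ref{lem:exchange}. Otherwise, $x$ is greater than the
element at $q$ at the start, but not when $r$ is visited. Then $r$ belongs to the set $J$ of some
earlier exchange, and $u(r,q)$ appears in the sum for that exchange. Different $x$ give different
terms, and $\fwd$ never decreases. So $\val_g$ increases by at least $\sum_{x\in U}\card{x\lor a}$,
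where the nodes are those of $T$, and Lemma~\ref{lem:flow} yields
\[
  \sum_{x\in U}\card{x\lor a}\ \le\ 2\lambda n^2 .
\]
The same applies to the optimal subtree at the cluster of $\lev_t$ that contains $a$. Hence the pairs
$\{x,a\}$ with $x\in U$ satisfy $H(t)\le2\lambda t^2$, and $\card U\le4\lambda n$ by
Lemma~\ref{lem:count}. The second statement follows by reversing the order and mirroring the tree.
\end{proof}

\begin{theorem}\label{thm:upper}
An optimal tree over an instance of width at most $w$ has at most
$\min\{4\lambda,\,16w\lambda^2\}\,n^2$ reversed pairs.
\end{theorem}
\begin{proof}
The bound $4\lambda n^2$ follows from Lemma~\ref{lem:degree}. For the other bound, we start from an
optimal $T$ and exchange reversed pairs until we reach an order preserving tree $T'$. By
Lemma~\ref{lem:exchange}, $\val_g(T')-\val_g(T)\ge\rev(T)$.

To bound the flow, fix $t$, and call the positions $\le t$ the left part and the others the right
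part. Let $I$ be the set of elements $x$ such that, in $T$, both $x$ and all smaller elements lie in
the left part. An exchange moves an element out of the left part only in return for a smaller element
from the right part. As $I$ is closed downwards, it follows by induction that no element of $I$ ever
leaves the left part.

Every other element in the left part of $T$ is greater than some minimal element of the right part.
There are at most $w$ such minimal elements, and by Lemma~\ref{lem:degree} each of them is below at
most $4\lambda n$ elements of the left part. So the flow is at most $4w\lambda n$, and
Lemma~\ref{lem:flow} gives $\rev(T)\le8w\lambda^2n^3$.

Applying this to the subtrees at the clusters of $\lev_t$, we find that the family of reversed pairs
satisfies
\[
  H(t)\le8w\lambda^2\sum_{C\in\lev_t}\card C^3\le8w\lambda^2n\,t^2 .
\]
Lemma~\ref{lem:count} completes the proof.
\end{proof}

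\subsection{A matching lower bound}

The extremal orders are disjoint copies of a chain, and the similarity consists of two cliques that
are slightly out of step with the order. We first show that a tree of small excess keeps the cliques
apart in its left-to-right order.

\begin{lemma}\label{lem:halves}
Let $X$ be the disjoint union of two $h$-element sets $K$ and $K'$, and let $T$ be a tree with exactly
$j$ elements of $K'$ in the first $h$ positions. Then the excess with respect to $K$ and $K'$
satisfies $\xi(T)\ge j(h-j)^2$.
\end{lemma}
\begin{proof}
Match the $j$ elements of $K'$ in the first half with the $j$ elements of $K$ in the second half.
Choose a matched pair $y\in K'$, $x'\in K$, an element $x\in K$ in the first half, and an element
$y'\in K'$ in the second half. There are $j(h-j)^2$ choices. The nodes $x\lor x'$ and $y\lor y'$ both
cover position $h$, so one contains the other. Thus $y'\in x\lor x'$ or $x\in y\lor y'$, and either
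incidence is counted by $\xi(T)$. The incidence determines $x$, $y'$ and the matched pair, so different
choices give different incidences.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n,w\ge1$ be integers and let $320/n\le\lambda\le1$. There is an instance with at most $n$
elements and of width at most $w$ on which every optimal tree has at least
\[
  1280^{-2}\,\min\{\lambda,\,w\lambda^2\}\,n^2
\]
reversed pairs, and has an element belonging to at least $\lambda n/1280$ of them.
\end{theorem}
\begin{proof}
Put
\[
  w_0=\min\{w,\lfloor1/\lambda\rfloor\},\qquad r=\Big\lfloor\frac{n}{2w_0}\Big\rfloor,\qquad
  n_0=2rw_0,\qquad k=\Big\lfloor\frac{\lambda n_0}{160}\Big\rfloor .
\]
As $n/(2w_0)\ge\lambda n/2\ge1$, we have $n/2\le n_0\le n$. It follows that $k\ge1$ and
$k\ge\lambda n/640$. Moreover, $w_0\ge\frac12\min\{w,1/\lambda\}$, and $\lambda w_0\le1$ gives
$2k\le r$.

Let $X$ be a disjoint union of $w_0$ chains with $2r$ elements each. Let $K_1$ consist of the rows
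$1,\dots,r-k$ and $r+1,\dots,r+k$, and let $K_2$ consist of the other $r$ rows. Two elements have
similarity $1$ if they are in the same $K_i$, and $0$ otherwise. By~\eqref{eq:valg}
and~\eqref{eq:xi}, the optimal trees are those that minimise $\inc+2\,\rev+\lambda\xi$.

Let $T_0$ have the root split $(K_1,K_2)$, let every row be a node, and let the rows of each $K_i$
appear in increasing order. Then $\xi(T_0)=0$ and $\rev(T_0)=n_0w_0k^2$. By Lemma~\ref{lem:rows}, an
optimal tree $T$ therefore satisfies
\[
  \lambda\,\xi(T)\ \le\ \tfrac12n_0w_0+2n_0w_0k^2\ \le\ \tfrac52\,n_0w_0k^2 .
\]
Name the cliques $K$ and $K'$ so that the number $j$ of elements of $K'$ in the first half of $T$ is
at most $n_0/4$. Lemma~\ref{lem:halves} gives $\xi(T)\ge jn_0^2/16$, and so
\[
  j\ \le\ \frac{40\,w_0k^2}{\lambda n_0}\ \le\ \frac{w_0k}{4}.
\]

The rows $r-k+1,\dots,r+2k$ form three blocks of $k$ rows, belonging to $K_2$, $K_1$ and $K_2$ in this
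order. So whichever clique is $K$, we can select in each chain $k$ elements of $K'$ that lie below $k$
elements of $K$. This gives $w_0k^2$ comparable pairs, with no element in more than $k$ of them. Such
a pair is reversed if its member in $K$ is in the first half and its member in $K'$ is in the second
half. Only $2j$ elements of $X$ are placed otherwise, so at least $w_0k^2-2jk\ge w_0k^2/2$ of the
pairs are reversed. Their smaller members are among $w_0k$ elements, one of which belongs to at least
$k/2$ reversed pairs. The bounds on $w_0$ and $k$ now give the theorem.
\end{proof}

Thus, in the worst case, the fraction of all pairs that are reversed is quadratic in $\alpha$ for
orders of bounded width, and becomes linear in $\alpha$ once the width reaches $1/\alpha$. For the
equally weighted objective, $\alpha=1/2$, a constant fraction of the pairs can be reversed even when
the order is linear.

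\section{Clustering quality against order preservation}\label{sec:quality}

So far, $\alpha$ has been fixed before the instance. \citet[\S5.2]{Bak21} suggests searching over
$\alpha$ for a good balance on the data at hand. We now show that the search can come up empty, even
though an excellent order preserving tree exists. The first step is to show that adding
$O(1/\alpha)$ elements to any instance destroys order preservation.

\begin{lemma}\label{lem:crossed}
Let $X$ be the disjoint union of an arbitrary instance $Y$ and the crossed cliques $Z=Z_h$, with no
comparabilities and zero similarity between $Y$ and $Z$. If $\lambda(h-1)>4$, then no optimal tree
over $X$ is order preserving.
\end{lemma}
\begin{proof}
Let $T$ be order preserving, and let $N$ be the smallest node containing $Z$. The split of $N$ induces
an order preserving split of $Z$, so it divides $K_1$ or $K_2$. At least $h-1$ pairs in that clique
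have $x\lor y=N$, and as $\card N\ge2h$,
\begin{equation}\label{eq:excess}
  \xi(T)\ \ge\ (h-1)(\card N-h)\ \ge\ (h-1)\card N/2 .
\end{equation}
Hence the pairs in $Z$ contribute at most $2\card N-\lambda(c_h+\xi(T))<-\lambda c_h$ to $F(T)$. The
pairs in $Y$ contribute $F(T_Y)+\sum_{z\in Z}\varphi(z)$, where $\varphi(z)$ is the sum of
$g(x,y)-\lambda s(x,y)$ over the pairs $x<_Ty$ in $Y$ with $z\in x\lor y$.

Let $z_0\in Z$ maximise $\varphi$. Restrict $T$ to $Y\cup\{z_0\}$, and replace the leaf $z_0$ by a
tree over $Z$ with root split $(K_1,K_2)$. The pairs in $Y$ now contribute $F(T_Y)+2h\,\varphi(z_0)$,
which is no less than before. The two relations in $Z$ cancel, so the pairs in $Z$ contribute exactly
$-\lambda c_h$. Thus $T$ is not optimal.
\end{proof}

Let $\cost^*$ be the minimum of $\cost_s$ over all trees. Since $2\le\card{x\lor y}\le n$, every tree
has cost at most $\frac n2\cost^*$. The factor in the next theorem is therefore as large as it can be.

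\begin{theorem}\label{thm:no-alpha}
For every $\varepsilon\in(0,\frac12)$, there are arbitrarily large instances with the following
properties.
\begin{enumerate}
\item The similarity takes only the values $0$ and $1$, and is zero on all pairs $x<y$.
\item Some order preserving tree has cost at most $(1+\varepsilon)\,\cost^*$.
\item For every $\alpha\in[0,1]$, each tree that maximises $\val_\alpha$ is either not order
  preserving, or has cost at least $(\frac12-\varepsilon)\,n\,\cost^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\eta=\varepsilon/4$, fix an integer $h>1+4/\eta^2$, and let $k$ be large. Let $Y$ consist of $k$
quadruples $x_i,y_i,x_i',y_i'$, where the only strict relations are $x_i<y_i$ and $x_i'<y_i'$, and
the only non-zero similarities are $s(y_i,x_i')=1$. Add $Z=Z_h$ as in Lemma~\ref{lem:crossed}, so that
$n=4k+2h$. Property~1 is clear, and $\cost^*=2k+c_h$ by~\eqref{eq:xi}.

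For property~2, we join the subtrees $(x_i,((y_i,x_i'),y_i'))$ and any order preserving tree over $Z$
in an arbitrary way. The result is order preserving and has cost at most $2k+2h^3$.

For property~3, let $T$ be an order preserving tree that maximises $\val_\alpha$.
By~\eqref{eq:excess} its cost exceeds $\cost^*$, so $\alpha<1$. Lemma~\ref{lem:crossed} then gives
$\lambda<\eta^2$. Let $T_1$ be a tree whose root split has all $y_i,y_i'$ on the right and all other
elements on the left, and in which $Z$ is a node with the split $(K_1,K_2)$. Then
\[
  2kn-\lambda kn-\lambda c_h\ =\ F(T_1)\ \le\ F(T)\ \le\
  \sum_{x,y\in Y,\ x<y}\card{x\lor y}+2n-\lambda c_h ,
\]
where the sum has $2k$ terms and refers to $T$. Hence
\begin{equation}\label{eq:deficit}
  \sum_{x,y\in Y,\ x<y}\big(n-\card{x\lor y}\big)\ \le\ (\eta^2k+2)\,n .
\end{equation}
Let $N$ be a minimal node of $T$ with more than $(1-\eta)n$ elements, and let $(A,B)$ be its split.
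Fewer than $\eta n$ quadruples have an element outside $N$. A comparable pair inside $A$ or inside
$B$ contributes at least $\eta n$ to~\eqref{eq:deficit}, so at most $\eta k+2/\eta$ quadruples contain
such a pair. In each of the other quadruples, both relations cross the split. As $T$ is order
preserving, we then have $x_i'\in A$ and $y_i\in B$, so that $y_i\lor x_i'=N$. Therefore, as
$k\to\infty$,
\[
  \frac{\cost_s(T)}{\cost^*}\ \ge\ \frac{(1-\eta)\,n\,(k-\eta n-\eta k-2/\eta)}{2k+c_h}
  \ \ge\ \Big(\frac12-3\eta-o(1)\Big)\,n .
\]
The bound does not depend on $\alpha$, and it is at least $(\frac12-\varepsilon)n$ for large $k$.
\end{proof}

\section{Approximation}\label{sec:approx}

The algorithm of \citet[\S6.2]{Bak21} splits $X$ along a directed sparsest cut, and recurses on both
parts. We consider it with exact cuts, as in his experiments. For $\val_\alpha$, the arc weights are
$\alpha s+(1-\alpha)(1-g)$. Thus, at a node $S$, the algorithm picks a split $(A,B)$ that maximises
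\[
  \rho(A,B)=\frac{g(A,B)-\lambda\,s(A,B)}{\card A\card B},
\]
where $g(A,B)$ and $s(A,B)$ denote sums over $A\times B$.

\begin{theorem}\label{thm:algorithm}
If $\alpha<2/(\kappa+2)$, and in particular if $\alpha<2/n$, then the algorithm returns an order
preserving tree. If $n\ge4$ is even and $\alpha>2/n$, then on $Z_{n/2}$ it returns a tree that is not
order preserving. Both statements hold however ties are broken.
\end{theorem}
\begin{proof}
Let $(A,B)$ be a split of $S$ with $b\in A$, $a\in B$ and $a<b$. By antisymmetry,
$g(A,B)=\sum_{x\in A}\deg(x)$, where $\deg(x)=\sum_{y\in S}g(x,y)$. By transitivity,
$g(a,y)\ge g(b,y)$ for all $y$, and the difference is $1$ for $y=a$ and for $y=b$. So exchanging $a$
and $b$ increases $g(A,B)$ by at least $2$. It increases $s(A,B)$ by at most $\kappa$, and keeps
$\card A\card B$. If $\alpha<2/(\kappa+2)$, then $\lambda\kappa<2$, and $(A,B)$ does not maximise
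$\rho$.

For the second statement, let $n=2h$, so that $\alpha>2/n$ means $\lambda(h-1)>1$. We have
$\rho(K_1,K_2)=0$, and claim that $\rho(A,B)<0$ for every order preserving split of $Z_h$. Such a
split divides a clique, so $s(A,B)\ge h-1$, which proves the claim if $g(A,B)\le1$. If $g(A,B)=2$,
then $a,c\in A$ and $b,d\in B$. Both cliques are then divided, so $s(A,B)\ge2(h-1)$, and the claim
holds again.
\end{proof}

By the description in \citet[\S7]{Bak21}, the instances in the experiments have $25$ elements. The
theorem then applies for $\alpha<0.08$, a range that includes the values with the best reported
adjusted Rand index. It also shows that, without assumptions on the similarity, this range shrinks
as the data grows.

Notice finally that for $\alpha<8/(3n)$, Theorem~\ref{thm:guarantee} turns any tree into an order
preserving one in polynomial time, without lowering its value. In this range, every approximation
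algorithm for $\val_\alpha$ can therefore be made order preserving with no loss in its guarantee. By
Corollary~\ref{cor:threshold}, no such lossless repair exists for $\alpha>8/(3(n-11))$ when $n\ge26$.

\section{Summary and future work}\label{sec:summary}

We have shown that the optimal trees of Bakkelund's objective are guaranteed to preserve the order up
to the weight $8/(3n)+O(n^{-2})$ and no further, and that the corresponding weight for his algorithm
is $2/n$ for even $n$. For larger weights, we have determined the worst-case number of reversed pairs
up to a constant factor. We have also seen that there may be no weight at which an optimal tree is
both order preserving and a good clustering.

\smallskip
\noindent The following questions remain open.
\begin{itemize}
\item The construction of Section~\ref{sec:sharp} has width three. For linear orders,
  Theorems~\ref{thm:guarantee} and~\ref{thm:lower} show that the threshold is $\Theta(1/n)$, but they
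  do not give the constant.
\item The constants in Theorems~\ref{thm:upper} and~\ref{thm:lower} are far apart, and the latter
  does not cover weights between the threshold and $320/n$.
\item Theorem~\ref{thm:upper} concerns optimal trees. We do not know whether the number of pairs
  reversed by the divisive algorithm is also quadratic in $\alpha$ on orders of bounded width.
\end{itemize}

\begin{thebibliography}{11}

\bibitem[Bakkelund(2021)]{Bak21}
D.~Bakkelund.
An objective function for order preserving hierarchical clustering.
arXiv:2109.04266, 2021.

\bibitem[Bakkelund(2022)]{Bak22}
D.~Bakkelund.
Order preserving hierarchical agglomerative clustering.
\emph{Machine Learning}, 111, 2022. arXiv:2004.12488.

\bibitem[Barbero et~al.(2017)]{BPP17}
F.~Barbero, C.~Paul and M.~Pilipczuk.
Exploring the complexity of layout parameters in tournaments and semi-complete digraphs.
arXiv:1706.00617, 2017.

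\bibitem[Charikar and Chatziafratis(2017)]{CC17}
M.~Charikar and V.~Chatziafratis.
Approximate hierarchical clustering via sparsest cut and spreading metrics.
In \emph{Proceedings of SODA}, pages 841--854, 2017.

\bibitem[Chatziafratis et~al.(2018)]{CNC18}
V.~Chatziafratis, R.~Niazadeh and M.~Charikar.
Hierarchical clustering with structural constraints.
In \emph{Proceedings of ICML}, 2018.

\bibitem[Cohen-Addad et~al.(2019)]{CKMM19}
V.~Cohen-Addad, V.~Kanade, F.~Mallmann-Trenn and C.~Mathieu.
Hierarchical clustering: Objective functions and algorithms.
\emph{Journal of the ACM}, 66(4), article 26, 2019.

\bibitem[Das and Dennis(1997)]{DD97}
I.~Das and J.~E.~Dennis.
A closer look at drawbacks of minimizing weighted sums of objectives for Pareto set generation in
multicriteria optimization problems.
\emph{Structural Optimization}, 14:63--69, 1997.

\bibitem[Dasgupta(2016)]{Das16}
S.~Dasgupta.
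A cost function for similarity-based hierarchical clustering.
In \emph{Proceedings of STOC}, 2016. arXiv:1510.05043.

\bibitem[Moseley and Wang(2017)]{MW17}
B.~Moseley and J.~R.~Wang.
Approximation bounds for hierarchical clustering: Average linkage, bisecting $k$-means, and local
search.
In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem[Roy and Pokutta(2017)]{RP17}
A.~Roy and S.~Pokutta.
Hierarchical clustering via spreading metrics.
\emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1610.09269.

\bibitem[Zangwill(1967)]{Zan67}
W.~I.~Zangwill.
Non-linear programming via penalty functions.
\emph{Management Science}, 13(5):344--358, 1967.

\end{thebibliography}

\end{document}
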